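# What higher-order coordination reveals about hidden common input: sharp thresholds for sparsely spiking recurrent assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous spiking that ensemble history cannot predict is attributed to unobserved common input. We ask how many neurons a single such input must reach. We consider networks whose hidden inputs are mutually independent and reach at most $k$ neurons each. The neurons may depend arbitrarily on ensemble history, and a finite burn-in precedes the recording. For spiking models with bounded intensities, convergent mark frequencies and sufficiently small bins, we show that the answer is governed by the mean number $m$ of neurons per spiking event. If $m>k$, every such network can be distinguished from the model. If $m<k$ and the mark frequencies depend only on event size, some such network reproduces the entire infinite recording to any accuracy in total variation, whatever orders of coordination it contains. For arbitrary mark frequencies this holds when $m<k-\lfloor k^2/4\rfloor/(k+1)$, and that bound is sharp in sufficiently large assemblies. The smallest sufficient reach therefore lies between $m$ and $\lceil 4m/3\rceil$. We also give criteria for arbitrary input wirings, bounds at any bin width for history-independent models, and a single-trial test that attains the threshold $m>k$.

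## Author summary

When five neurons repeatedly spike together and their past activity gives no warning, it is natural to suppose that one hidden source drives all five. We show that, in a recurrent assembly, this need not be so. Neurons can use the timing of ordinary spikes to combine inputs that they share only in pairs, without leaving a detectable trace. This mechanism has a precise limit. In sparse activity, the limit is set by the average size of a spiking event. Beyond it, a widely shared input can be certified from one recording.

## Introduction

Statistical models of ensemble spiking can detect simultaneous events that are more frequent than chance [1–4]. Conditioning on ensemble history refines this analysis. Mukherjee and Babadi [1] test for coordination of each order $r$ in a single trial, and interpret coordination that survives the conditioning as *exogenous*, that is, driven by an unobserved process. This raises a question that their test does not address. Does exogenous coordination of order $r$ imply an input shared by $r$ neurons, or could many local inputs produce it?

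Existing answers omit recurrence. Compound Poisson methods estimate the size of the largest group that spikes together [5,6], and represent that group by one injected process. Threshold models show that common input creates higher-order correlations [7]. For static observations, Steudel and Ay [8] proved an entropy inequality that can certify an ancestor common to more than $k$ variables. Finner's inequality [9] has been used in the same way [10]. These are necessary conditions, and they do not say which recordings local inputs can actually generate.

Recurrence changes the problem. Suppose that neurons 1 and 2 share a uniformly random phase $x$, and that neurons 2 and 3 share an independent one, $y$. In one cycle, neuron 2 spikes alone at phase $x+y$. Neuron 3 can now infer $x$, and in the next cycle all three neurons spike at phase $x$. Because $x+y$ and $x$ are independent, an observer of the whole history cannot predict the triple event. Yet no input reaches all three neurons. This is the elementary step of secret key agreement [11,12], with the experimenter as eavesdropper. It leaves a visible pattern, however, since solitary and triple events alternate.

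Here we determine how far this mechanism can go when it must leave no pattern at all. For sparse spiking with bounded intensities and convergent mark frequencies, we find the exact threshold in homogeneous assemblies and the exact worst-case threshold in sufficiently large heterogeneous ones. Both are thresholds on the mean event size. The model to be reproduced may have arbitrary history dependence and time-varying parameters.

## Materials and methods

We first define the spiking models, the networks that might explain them, and a test. Notation is collected in Table 1. All proofs are in S1 Appendix.

**Table 1. Summary of notation**

| Notation | Definition |
|---|---|
| $V=\{1,\dots,C\}$ | Recorded neurons |
| $\mathcal K$, $K=2^C-1$ | Marks (nonempty subsets of $V$) and their number |
| $n_t\subseteq V$ | Set of neurons that spike in bin $t$ |
| $\Delta$ | Mean number of events per bin |
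| $\nu_S$, $m$ | Frequency of mark $S$, and mean event size |
| $\mathcal E$, $\mathcal E_k$ | Wiring of hidden inputs, and the wiring of reach $k$ |
| $B$ | Length of the unrecorded burn-in |

### Discretized marked point process models

As in [1,3], an *event* is a bin with $n_t\ne\emptyset$, and $n_t$ is its *mark*. A *model* is a probability law $P$ for the infinite sequence $(n_t)_{t\ge1}$. Let $\nu$ be a probability vector on $\mathcal K$. We call $P$ *$(\Delta,\kappa,\nu)$-regular* if

$$P[n_t\neq\emptyset\mid n_{1:t-1}]\le\kappa\Delta \quad\text{and}\quad \frac1T\sum_{t\le T}\mathbf 1\{n_t=S\}\to\nu_S\Delta\ \text{ a.s.} \tag{1}$$

for every $t$, every history and every mark $S$. Thus $\Delta$ is the bin width in units of the mean inter-event interval, and $\kappa$ bounds the ratio of peak to mean event rate.

With fixed finite parameters, the history-dependent multinomial model of [1] is an ergodic finite Markov chain, so it is regular. Time-varying parameters are allowed whenever (1) holds. The *mean event size* is

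$$m=\sum_{S}|S|\,\nu_S ,$$

the long-run number of spikes per event. We call $\nu$ *homogeneous* if $\nu_S$ depends only on $|S|$.

### Recurrent networks with hidden inputs

A *wiring* is a family $\mathcal E\subseteq\mathcal K$ that contains all singletons. It is *connected* if it is connected as a hypergraph on $V$. We write $\mathcal E_k=\{e\in\mathcal K:|e|\le k\}$.

A *network* with wiring $\mathcal E$ has mutually independent hidden inputs $U_e$, $e\in\mathcal E$. Each may be an entire random trajectory, and the singleton inputs represent private noise. Whether neuron $c$ spikes in bin $t$ is a measurable function of $t$, the inputs $U^c=(U_e:c\in e)$, and the spikes of the ensemble in all earlier bins. The network runs for a finite number $B\ge0$ of unrecorded bins. Its law $Q$ is the law of the subsequent recording $(n_t)_{t\ge1}$.

Two opposite outcomes are of interest.

- $\mathcal E$ **mimics** $P$ if, for every $\varepsilon>0$, some network with wiring $\mathcal E$ has $\|Q-P\|_{\rm TV}\le\varepsilon$.
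- $P$ **rules out** $\mathcal E$ if the law of every network with wiring $\mathcal E$ is mutually singular with $P$.

Total variation is taken over the infinite recording. In the first case, therefore, no procedure can separate $P$ from these networks, however long the recording is.

### A single-trial test for the reach of hidden inputs

Fix a bound $\rho\in(0,1)$ on the spiking probability per bin, a level $\alpha$, and any reference law $q$ chosen before seeing the data. The law $q$ may be an adaptive predictor, and need not be correct. The test rejects $\mathcal E_k$ as soon as

$$\Big(\sum_{t\le T}|n_t|\Big)\log\frac1\rho+k\log q(n_{1:T})>(C+k)\Big(CB\log2+\log\frac{C+1}{\alpha}\Big). \tag{2}$$

It compares the spike count with $k$ times the code length of the raster.

## Results

Throughout, *for small bins* means that a statement holds for every $(\Delta,\kappa,\nu)$-regular $P$ with $\Delta<\Delta_0$, where $\Delta_0>0$ depends only on $C,\kappa,\nu$ and the wiring.

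### Thresholds on the mean event size

Define

$$m_k=k-\frac{\lfloor k^2/4\rfloor}{k+1},$$

so that $m_2=5/3$, $m_3=5/2$ and $m_4=16/5$.

**Theorem 1.** *Let $1\le k\le C-1$, with $k\ge 2$ in parts (b)–(d). The following hold for small bins.*

*(a) If $m>k$, then $P$ rules out $\mathcal E_k$.*

*(b) If $m<m_k$, then $\mathcal E_k$ mimics $P$.*

*(c) If $m<k$, and either $\nu$ is homogeneous or $k=C-1$, then $\mathcal E_k$ mimics $P$.*

*(d) If $C\ge k+1+\lfloor k/2\rfloor$, then every number in $(m_k,k]$ is the mean event size of some $\nu$ for which $P$ rules out $\mathcal E_k$.*

Parts (a) and (c) locate the threshold exactly for homogeneous assemblies. For every $\nu$, they also decide whether an input common to all $C$ neurons is needed: it is if $m>C-1$, and it is not if $m<C-1$. Parts (b) and (d) locate the worst-case threshold. In particular, for small bins, pairwise inputs explain every regular model with $m<5/3$, even one with exogenous events of order $C$.

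Since $m_k>3k/4$, and since $\mathcal E_C$ generates every law, we obtain the following.

**Corollary 1.** *For small bins, the least $k$ for which $\mathcal E_k$ mimics $P$ satisfies*

$$\lceil m\rceil\le k\le\lceil 4m/3\rceil .$$

By part (d), no smaller constant can replace $4/3$ for all $C$ and $\nu$.

Recurrence is responsible for this behavior. If the neurons ignore ensemble history, Finner's inequality gives

$$Q[S\subseteq n_t]\le\prod_{c\in S}Q[c\in n_t]^{1/k}.$$

A regular model mimicked by such networks must then satisfy $\nu_S\Delta\le(\kappa\Delta)^{|S|/k}$. For small bins, this forces $k$ to be at least the *largest* event size of positive frequency.

### Arbitrary wirings

A *coverage function* has the form $h(S)=\sum_{A\in\mathcal K}\omega_A\mathbf 1\{A\cap S\ne\emptyset\}$ with all $\omega_A\ge0$. A *polymatroid* is a nondecreasing submodular set function with $h(\emptyset)=0$. Every coverage function is a polymatroid.

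**Theorem 2.** *The following hold for small bins.*

*(a) If $\sum_S\nu_Sh(S)>\max_{e\in\mathcal E}h(e)$ for some coverage function $h$, then $P$ rules out $\mathcal E$.*

*(b) Let $\mathcal E$ be connected and let every $\nu_S$ be positive. If $\sum_S\nu_Sh(S)<\max_{e\in\mathcal E}h(e)$ for every polymatroid $h$ that is nonconstant on $\mathcal K$, then $\mathcal E$ mimics $P$.*

*(c) If $\min_c\nu_{\{c\}}>\sum_{|S|\ge2}\nu_S$, then $P$ is mimicked by the wiring that consists of the singletons and the pairs $\{c,c+1\}$.*

The neurons in part (c) can be numbered in any order. Under its hypothesis, with $C\ge3$, the recording cannot establish that any particular pair of neurons shares an input.

### History-independent models at any bin width

The next result does not require small bins. Write $n^{(c)}=\mathbf 1\{c\in n_1\}$, and let $H$ denote entropy in bits.

**Theorem 3.** *Let the bins be independent and identically distributed under $P$, and let $2\le k\le C-1$.*

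*(a) If $\sum_cH(n^{(c)})>kH(n_1)$, then $P$ rules out $\mathcal E_k$.*

*(b) If the $n^{(c)}$ are conditionally independent given a finite-valued variable $Y$, and*

$$(C-k)H(Y)<(k-1)\sum_cH(n^{(c)}\mid Y),$$

*then $\mathcal E_k$ mimics $P$.*

As an example, take five neurons and 1 ms bins. A common drive $Y$ makes all five spike, and otherwise each spikes independently with probability $0.005$.

- With a 9 Hz drive and $k=2$, the two sides in (b) are $0.222$ and $0.225$. Pairwise inputs mimic this model, although about 64% of its spikes belong to five-neuron events.
- With a 14 Hz drive, the left side in (a) is $0.677$ and the right side is below $0.661$. Pairwise inputs are ruled out.

### Validity and power of the test

**Theorem 4.** *Let $Q$ be the law of a network with wiring $\mathcal E_k$ and burn-in at most $B$. Suppose that $Q$ is within $\varepsilon\ge0$ in total variation of a law under which each neuron's spiking probability, given any history, is at most $\rho$. Then the probability that (2) ever holds is at most $\alpha+\varepsilon$.*

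*Now take $\rho=\kappa\Delta$, and let $q$ have independent bins in which each mark has probability $\Delta/K$. If $m>k$, then for small bins (2) eventually holds $P$-almost surely.*

The null hypothesis requires neither stationarity nor a model of history dependence. Under the hypotheses of Theorem 1(b) or (c), with $\varepsilon>0$ and $B$ large enough, it contains a law within $\varepsilon$ of $P$. No test can then have power exceeding its level by more than $\varepsilon$.

## Discussion and concluding remarks

### Relations to other models of hidden common input

The negative results extend the static arguments of [8–10] to feedback, by combining Finner's inequality with supermartingales. The use of a reference law $q$ follows Barron's compression bound [13].

The positive results build on secret key agreement [11,12]. For one key common to all parties, Han et al. [14] characterize the least public communication by a linear program, which resembles Theorem 2(a). Their rate $(C-k)/(C-1)$ corresponds to the case $|J|=1$, $J\cup I=V$ of Lemma 3 below. Chan et al. [15] use uncrossing to prove converse bounds, and raise the question of generating keys for many groups.

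Our problem has no separate public channel. Every message must be a spiking event of the prescribed model, and must be known to all neurons in that event. Every event in turn becomes a message. We use uncrossing as a coding operation to meet these constraints. Hiding uniform bits in samples from a given law is the basic idea of steganography [16], and correlation concealed from an observer has been studied in repeated games [17]. To our knowledge, the thresholds in Theorem 1 are new.

### Insights into coordinated network activity

Exogenous coordination in the sense of [1] remains evidence of shared input, since private noise alone leaves neurons independent given their history. In the sparse regime, however, its order does not measure the reach of that input. Rare large events, however significant statistically, can be financed by frequent small ones.

The networks we construct use exact timing, unbounded memory and a burn-in that grows as $\varepsilon\to0$. We do not propose them as biological mechanisms. They show that, below the threshold, an inference about reach must rest on restrictions on neuronal computation or on interventions. This complements other identifiability limits for neural codes [18].

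### Extensions

Several questions remain open. We do not treat equality in the thresholds, and we do not optimize $\Delta_0$. For heterogeneous assemblies with $m_k\le m\le k$, the two criteria of Theorem 2 need not decide every case. It would also be useful to determine how the thresholds change when neuronal memory is bounded.

## Supporting information

### S1 Appendix. Derivations and proofs

We use three published results.

- **Finner's inequality [9].** Let the $U_e$ be independent, and let each event $G_A$ depend only on a subfamily $E_A$ of them. If $\omega_A\ge0$ and $\sum_{A:\,e\in E_A}\omega_A\le1$ for every $e$, then $\Pr(\bigcap_AG_A)\le\prod_A\Pr(G_A)^{\omega_A}$.
- **Ville's inequality [19].** A nonnegative supermartingale that starts at 1 ever exceeds $u$ with probability at most $1/u$. In particular, it is almost surely bounded.
- **Knuth–Yao sampling [20].** A variable $w$ with values in a finite set $\mathcal W$ can be sampled exactly by reading a random number $\tau$ of fair bits, with $\mathbb E\tau\le H(w)+2$ and $\Pr(\tau>j)\le|\mathcal W|2^{-j}$.

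#### A. Ruling out a wiring

For a law $R$, a set $A\in\mathcal K$ and a finite raster $z=z_{1:T}$, put

$$R_A(z)=\prod_{t\le T}R[n_t\cap A=z_t\cap A\mid n_{1:t-1}=z_{1:t-1}].$$

**Lemma 1.** *Let $Q$ be the law of a network with wiring $\mathcal E$ and burn-in $B$. Let $\omega_A\ge0$ satisfy $\sum_{A:\,A\cap e\ne\emptyset}\omega_A\le1$ for all $e\in\mathcal E$. There are functions $g_{A,b}$, indexed by $A$ and by the $2^{CB}$ burn-in rasters $b$, such that*

$$Q(z)\le\sum_b\prod_Ag_{A,b}(z)^{\omega_A}. \tag{3}$$

*For every law $R$, each ratio $g_{A,b}(n_{1:T})/R_A(n_{1:T})$ is a nonnegative $R$-supermartingale that starts at 1.*

*Proof.* Let $G_{A,b}(z)$ be the following event: for all $t\le T$ and $c\in A$, the rule of neuron $c$, applied to $U^c$ and the history $(b,z_{1:t-1})$, returns $\mathbf 1\{c\in z_t\}$. Let $g_{A,b}(z)$ be its probability. This event depends only on inputs $U_e$ with $e\cap A\neq\emptyset$. It occurs whenever the network produces $(b,z)$. Finner's inequality and summation over $b$ give (3).

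The event depends on $z_T$ only through $z_T\cap A$. As $z_T\cap A$ ranges over the subsets of $A$, the events $G_{A,b}(z_{1:T})$ partition $G_{A,b}(z_{1:T-1})$. In the conditional expectation of the ratio, the probability of each value of $z_T\cap A$ cancels the last factor of $R_A$. The remaining sum is at most the preceding value of the ratio. ∎

Taking $R=P$, we obtain, $P$-almost surely,

$$\log Q(n_{1:T})\le\sum_A\omega_A\log P_A(n_{1:T})+O(1). \tag{4}$$

We also recall that $P$ and $Q$ are singular if $Q(n_{1:T})/P(n_{1:T})\to0$ almost surely under $P$.

**Proof of Theorem 2(a).** Normalize $h$ so that $\max_eh(e)=1$, and let $\sigma=\sum_S\nu_Sh(S)>1$. Each bin in which $n_t$ meets $A$ contributes a factor of at most $\kappa\Delta$ to $P_A$. By (1) and (4),

$$\limsup_T\frac{\log Q(n_{1:T})}{T\Delta}\le-\sigma\log\frac1{\kappa\Delta}.$$

Let $q$ be the law in Theorem 4. For $\Delta\le1/2$ we have $\log(1-\Delta)\ge-2\Delta$, so (1) gives

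$$\liminf_T\frac{\log q(n_{1:T})}{T\Delta}\ge-\log\frac K\Delta-2. \tag{5}$$

The ratio $q(n_{1:T})/P(n_{1:T})$ is a nonnegative $P$-supermartingale, hence bounded. So (5) also holds with $P$ in place of $q$. Therefore $Q/P\to0$ whenever

$$\sigma\log\frac1{\kappa\Delta}>\log\frac K\Delta+2, \tag{6}$$

which holds for small $\Delta$. ∎

**Proof of Theorem 1(a) and (d).** For (a), apply Theorem 2(a) with $h(S)=|S|$.

For (d), let $j=\lfloor k/2\rfloor$, and take disjoint sets $J,R$ with $|J|=j$ and $|R|=k+1$. Put $\nu_R=\lambda$ and $\nu_J=1-\lambda$. The mean event size increases linearly with $\lambda$. It equals $m_k$ at $\lambda_*=(k-j)/(k+1)$, and $k+1$ at $\lambda=1$. It therefore suffices to treat every $\lambda>\lambda_*$.

Let $a(S)=|S\cap J|/j$, $b(S)=|S\cap R|/(k+1)$ and $\delta=1/(j(k+1))$. Define

$$h(S)=1-(1-a(S))(1-b(S))+\delta\, b(S).$$

This is a coverage function. Its first part is the probability that $S$ meets a random pair with one element in $J$ and one in $R$. Its $\nu$-average is $1+\delta\lambda$.

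Let $|e|\le k$. If $J\subseteq e$, then $b(e)\le\lambda_*$, so $h(e)\le1+\delta\lambda_*$. Otherwise $(1-a(e))(1-b(e))\ge\delta$, so $h(e)\le1$. Theorem 2(a) now applies. ∎

**Proof of Theorem 3(a).** Use (4) with weight $1/k$ on each singleton. By the law of large numbers,

$$\limsup_T \frac1T\log_2\frac{Q(n_{1:T})}{P(n_{1:T})}\le H(n_1)-\frac1k\sum_cH(n^{(c)})<0.\qquad∎$$

**Proof of Theorem 4.** We may assume that the burn-in equals $B$, since the right side of (2) increases with $B$. Let $R$ be the nearby law with bounded spiking probabilities, and put $u=(C+1)/\alpha$. Use Lemma 1 with weight $1/k$ on each singleton.

By Ville's inequality and a union bound, the event

$$g_{\{c\},b}(n_{1:T})\le2^{CB}u\,R_{\{c\}}(n_{1:T})\quad\text{for all }c,b,T$$

has $R$-probability at least $1-C/u$. Its $Q$-probability is therefore at least $1-C/u-\varepsilon$. Also, $q(n_{1:T})\le uQ(n_{1:T})$ for all $T$ with $Q$-probability at least $1-1/u$.

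On the intersection of these events, (3) gives

$$q(n_{1:T})\le 2^{CB}u\,(2^{CB}u)^{C/k}\rho^{\sum_{t\le T}|n_t|/k}$$

for all $T$. This is the negation of (2).

For the last assertion, apply (5). The left side of (2) tends to infinity when (6) holds with $\sigma=m/k$. ∎

#### B. Streams of shared bits

We first construct the required shared randomness without reference to spikes.

A finite list $(A_1,\dots,A_N)$ of marks, with repetitions allowed, is *supported* by $\mathcal E$ if the following holds for every delay $D\ge1$. There is a *scheme*, made of a finite seed of fair bits, independent hidden inputs $U_e$ that are also independent of the seed, and bits $\xi_{u,i}$ for rounds $u\ge1$ and streams $i\le N$. The bits $\xi_{u,i}$ are functions of the seed and the inputs, and satisfy two conditions.

- **(S1)** They are independent and fair.
- **(S2)** For each $c\in A_i$, the bit $\xi_{u,i}$ is a function of the seed, $U^c$, and all bits of rounds up to $u-D$.

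A list consisting of one $e\in\mathcal E$ is supported. Concatenating supported lists preserves support, by using independent schemes. So does *shrinking*, which replaces a mark by a nonempty subset.

**Lemma 2 (uncrossing).** *In a supported list, two intersecting marks $A,A'$ may be replaced by $A\cap A'$ and $A\cup A'$.*

*Proof.* Given $D$, take a scheme for the original list with delay $2D$. Let $x_u$ and $y_u$ be the streams of $A$ and $A'$. Add $D$ new seed bits $x_{1-D},\dots,x_0$. In round $u$, assign $x_u\oplus y_u$ to $A\cap A'$, and assign $x_{u-D}$ to $A\cup A'$. Leave the other streams unchanged. The new bits are independent and fair.

The new rounds up to $u-D$ determine the old rounds up to $u-2D$. Hence every neuron can compute its old bits up to round $u$. Neurons in $A\cap A'$ obtain $x_u\oplus y_u$, and neurons in $A$ obtain $x_{u-D}$. For $u>D$, a neuron in $A'$ obtains $x_{u-D}$ by adding $y_{u-D}$ to the bit $x_{u-D}\oplus y_{u-D}$ of round $u-D$. For $u\le D$, it reads $x_{u-D}$ from the seed. ∎

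Identify a list with its vector of multiplicities in $\mathbb R^{\mathcal K}$. Write $\mathbf e_S$ for the unit vectors and $|v|=\sum_Sv_S$. Let $\mathcal S(\mathcal E)$ be the convex cone generated by the supported lists.

**Lemma 3.** *Let $J$ be a mark with $p=k-|J|\ge1$. Let $I\subseteq V\setminus J$ have size $d\ge p$. Then*

$$(d-p)\,\mathbf e_J+p\,\mathbf e_{J\cup I}\in\mathcal S(\mathcal E_k).$$

*Proof.* Arrange $I$ on a circle, and let $I_1,\dots,I_d$ be the cyclic intervals of length $p$, one for each starting point. The list $(J\cup I_i)_{i\le d}$ is supported.

Uncross incomparable pairs for as long as possible. All marks contain $J$, so Lemma 2 always applies. Each step preserves the number of marks that contain each neuron, and strictly increases $\sum_i|A_i|^2$. The process therefore ends in a chain of $d$ marks.

Each neuron of $J$ lies in all $d$ marks, each neuron of $I$ lies in $p$ of them, and other neurons lie in none. The only such chain consists of $p$ copies of $J\cup I$ and $d-p$ copies of $J$. ∎

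#### C. Embedding the streams in spike trains

Divide time into frames of $L$ bins. A *frame code* for $P$ specifies the following for each frame and each history before it:

- a distribution for a *skeleton* $w$, in a fixed finite set;
- a number $N_S(w)$ of one-bit *slots* for each mark $S$;
- a map from $w$ and the slot bits to the spikes in the frame.

We require three properties.

- **(F1)** With independent fair slot bits, the frame has the conditional law prescribed by $P$.
- **(F2)** The spikes of neuron $c$ depend only on the history, $w$, and the slots whose marks contain $c$.
- **(F3)** The history, $w$, and the spikes in the frame determine all slot bits.

Let $\tau$ be the number of bits used to draw the skeleton by Knuth–Yao sampling.

A sequence $X_f$ indexed by frames has *rate at most $\phi$* if, almost surely,

$$\sum_{F'<f\le F}X_f\le\phi\,(F-F')+o(F)$$

uniformly in $0\le F'\le F$. *Rate at least $\phi$* is defined analogously. Such bounds add. They hold when the averages of $X_f$ converge almost surely to a limit that satisfies the bound. By the martingale strong law, they also hold when the conditional means satisfy the bound and the conditional second moments are bounded.

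**Lemma 4 (embedding).** *Let $\mathcal E$ be connected. Suppose that $P$ has a frame code in which $N_S$ has rate at least $\phi_S$ for each $S\ne V$, and $\tau+\sum_SN_S$ has rate at most $\phi$. Suppose that some $v\in\mathcal S(\mathcal E)$ satisfies*

$$|v|>\phi,\qquad v_S<\phi_S\ \text{ whenever } S\ne V \text{ and } v_S>0. \tag{7}$$

*Then $\mathcal E$ mimics $P$.*

*Proof.* Approximating the coefficients of $v$ by rationals, we may assume that $v=\theta a$, where $a$ is a supported list and $\theta>0$. The rate bounds imply $\sum_{S\ne V}v_S\le\phi$, so $a_V>0$. Fix a scheme for $a$ with delay 1, and let $s$ be its seed length. Choose $\gamma>0$ such that

$$\gamma s<a_V\quad\text{and}\quad\theta(|a|-\gamma s)>\phi .$$

*Step 1: pools of bits.* Let $F_0$ be a large integer. Epoch $i\ge0$ consists of $F_i=\lceil F_0(1+\gamma)^i\rceil$ frames. During it, $M_i=\lfloor\theta F_i\rfloor$ copies of the scheme each advance by one round. Different copies use independent portions of the hidden inputs.

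The initial $M_0$ copies receive a fresh seed. The first $s(M_{i+1}-M_i)$ bits of mark $V$ produced in epoch $i$ are reserved as seeds for the copies added in epoch $i+1$. There are enough of them when $F_0$ is large. The remaining bits of epoch $i$ form one *pool* for each mark.

All pool bits, over all epochs, are independent and fair. To see this, induct on the epoch in which copies are added. Suppose that the outputs of the existing copies, apart from those already reserved, are independent and fair. The next seeds occupy fixed positions among these outputs, so they are independent of the rest. The new copies use only those seeds and fresh inputs. Their outputs are therefore independent of the rest, and satisfy (S1).

*Step 2: an ideal recording.* Run the frame code as follows. Draw each skeleton using the next unused bits of the current $V$-pool. Fill each slot of mark $S$ from the current $S$-pool, or from the $V$-pool if the $S$-pool is empty. If the $V$-pool is also empty, use auxiliary fair bits.

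No bit is used twice, and the choice of the next bit depends only on bits already used. The bits used are therefore independent and fair. By (F1), the ideal recording has law $P$. Moreover, the joint law of the counts $\tau$ and $N_S$ does not depend on $F_0$.

Call an epoch *good* if it empties all pools with $S\ne V$ and uses no auxiliary bit. Epoch $i$ is good if its totals satisfy

$$\sum N_S\ge a_SM_i\quad(S\ne V),\qquad \sum\Big(\tau+\sum_SN_S\Big)\le|a|M_i-s(M_{i+1}-M_i).$$

The right sides are $\theta a_SF_i+O(1)$ and $\theta(|a|-\gamma s)F_i+O(1)$. The first condition is automatic when $a_S=0$. Epoch $i$ ends by frame $c_\gamma F_i$, for a constant $c_\gamma$. The rate bounds and the strict inequalities therefore show that all epochs are good with probability tending to 1 as $F_0\to\infty$.

*Step 3: the network.* During the burn-in, neuron 1 draws the initial seed from its private input. The seed is passed along a spanning tree of neuron pairs that share an input. Each bit is added to an otherwise unused shared bit and signaled by the presence or absence of a spike. This takes finitely many bins. The burn-in spikes are independent of the seed and of all inputs used later.

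Suppose that, at the start of an epoch, every neuron knows all seeds of the running copies and all bits of their earlier rounds. By (S2), neuron $c$ can compute the current bits of every mark containing $c$, including the mark $V$. It can thus compute each skeleton and the assignment of bits to slots. By (F2), it can emit its part of the ideal recording for as long as no auxiliary bit is needed.

If the epoch is good, every current bit with mark $S\neq V$ has been placed in a slot. By (F3), all neurons recover these bits from the spikes. They already know the bits of mark $V$, which include the next seeds. The supposition thus holds at the start of the next epoch.

Define the rules arbitrarily once an epoch fails to be good. The network and the ideal recording then agree forever on the event that all epochs are good. Hence $\|Q-P\|_{\rm TV}\to0$ as $F_0\to\infty$. ∎

We now construct a frame code for every regular model. Almost all of its information lies in the fine timing of isolated events.

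**Lemma 5.** *Let $\mathcal E$ be connected, and suppose that $\nu+\delta\mathbf e_V\in\mathcal S(\mathcal E)$ for some $\delta>0$. Then $\mathcal E$ mimics $P$ for small bins.*

*Proof.* Fix a large integer $G$, and put

$$\eta=1/G,\qquad \ell=\lfloor\log_2(\eta^2/\Delta)\rfloor,\qquad L=G2^\ell .$$

Then $\eta/2<L\Delta\le\eta$.

Condition on the history before a frame. Let $\pi(S,i)\le\kappa\Delta$ be the probability that the frame contains exactly one event, with mark $S$ and position $i$. For each $S$, sort the positions by decreasing $\pi(S,i)$ and cut them into $G$ consecutive groups of size $2^\ell$. Let $\pi_{S,g}$ be the smallest value in group $g$. There are three kinds of skeleton.

1. The skeleton *silent* has the probability of the silent frame, and no slots.
2. The skeleton $(S,g)$ has probability $2^\ell\pi_{S,g}$. It has $\ell$ slots of mark $S$, which select the position of the event within group $g$.
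3. Each nonsilent raster has an *exceptional* skeleton, which specifies it completely and carries its remaining probability. It has no slots.

Properties (F1)–(F3) hold by construction.

Because the positions are sorted, the differences between the largest and smallest values in the groups telescope. Exceptional frames with one event therefore have total probability at most $K2^\ell\kappa\Delta\le K\kappa\eta^2$. If $X$ is the number of events in the frame, then

$$\mathbb E[X;X\ge2]\le\mathbb E[X(X-1)]\le(\kappa L\Delta)^2\le\kappa^2\eta^2 .$$

So the conditional mean number of events in exceptional frames is at most $c_0\eta^2$, where $c_0=K\kappa+\kappa^2$.

Encode the skeleton using $\lceil\log_2(KG+2)\rceil$ bits for its kind and for $(S,g)$. For each exceptional event, append $\lceil\log_2L\rceil+C+1$ bits, giving its position, its mark and a stop flag. This prefix code bounds the entropy of the skeleton. The conditional mean of $\tau$ is thus at most $c_0\eta^2\ell+c_1$, where $c_1$ depends only on $C,\kappa$ and $G$. Its conditional second moment is bounded, by the Knuth–Yao tail bound.

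Now $N_S$ equals $\ell$ times the number of nonexceptional events of mark $S$ in the frame. By (1), the rate hypotheses of Lemma 4 hold with

$$\frac{\phi_S}{\ell L\Delta}=\nu_S-2c_0\eta,\qquad \frac{\phi}{\ell L\Delta}=1+2c_0\eta+\frac{2c_1}{\ell\eta}.$$

Choose $\beta<1$ with $\beta(1+\delta)>1$, and put $v=\ell L\Delta\,\beta\,(\nu+\delta\mathbf e_V)$. Condition (7) holds if we first take $G$ large, and then take $\Delta$ small so that $\ell$ is large. These choices depend only on $C,\kappa,\nu$ and $\mathcal E$. ∎

#### D. Mimicking a model

**Proof of Theorem 1(b) and (c).** Call a mark *small* if its size is below $k$, and *large* if its size exceeds $k$. The *mean size* of a nonzero vector $v\geq 0$ is $\sum_S|S|v_S/|v|$. Let $J$ be small and $R$ large, with sizes $j$ and $r$.

Apply Lemma 3 with $I=R\setminus J$, and shrink $J\cup R$ to $R$. Add $r-|I|$ further copies of $J$, which belongs to $\mathcal E_k$. This gives

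$$(r-k+j)\,\mathbf e_J+(k-j)\,\mathbf e_R\in\mathcal S(\mathcal E_k). \tag{8}$$

The mean size of (8) is $k-j(k-j)/r$, which is at least $m_k$.

If $J\subset R$, Lemma 3 directly gives

$$(r-k)\,\mathbf e_J+(k-j)\,\mathbf e_R\in\mathcal S(\mathcal E_k), \tag{9}$$

whose mean size is exactly $k$. Summing (9) over all nested pairs of sizes $j$ and $r$ gives a homogeneous vector of mean size $k$.

While $\nu$ has mass on both a small and a large mark, subtract the largest multiple of a suitable vector that keeps it nonnegative:

- in (b), use (8);
- in (c) with $k=C-1$, use (9), since $V$ is the only large mark;
- in (c) with homogeneous $\nu$, use the sums of (9), which preserve homogeneity.

Each subtraction exhausts a mark or a size class, so the procedure terminates.

Some small mass must remain. Otherwise $\nu$ would be a sum of vectors whose mean sizes are all at least $m_k$ in (b), or at least $k$ in (c), contrary to the hypothesis on $m$. Hence no large mass remains, and the remainder is carried by $\mathcal E_k$.

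Use part of the remaining mass on a small mark $J$ in (9) with $R=V$. This shows that $\nu+\delta\mathbf e_V\in\mathcal S(\mathcal E_k)$ for some $\delta>0$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2(b).** Let $\overline{\mathcal S}$ be the closure of $\mathcal S(\mathcal E)$. A *move* is a vector of one of two forms:

$$\mathbf e_{A'}-\mathbf e_A\quad(\emptyset\ne A'\subset A),$$

$$\mathbf e_{A\cap A'}+\mathbf e_{A\cup A'}-\mathbf e_A-\mathbf e_{A'}\quad(A,A'\text{ intersecting and incomparable}).$$

By shrinking, Lemma 2 and rational approximation, adding a nonnegative multiple of a move to a point of $\overline{\mathcal S}$ gives another such point, provided that the result is nonnegative.

Let $\mathcal D$ be the convex set of sums of a probability vector on $\mathcal E$ and a nonnegative combination of moves. It lies in the hyperplane $|v|=1$. We claim that $\nu$ is interior to $\mathcal D$ within this hyperplane.

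If it is not, there is a nonconstant function $h$ on $\mathcal K$ with $h\cdot\nu\ge\sup_{v\in\mathcal D}h\cdot v$. Then $h$ is nonpositive on every move, so it is nondecreasing and is submodular on intersecting pairs. Also $h\cdot\nu\ge\max_eh(e)$. Add a large constant to $h$ and set $h(\emptyset)=0$. The result is a polymatroid that violates the hypothesis. This proves the claim.

Since $\mathcal E$ is connected, its sets can be ordered so that each one after the first meets the union of its predecessors. Successive uncrossing produces a supported list that contains $V$. By shrinking and concatenation, $\mathcal S(\mathcal E)$ contains a probability vector $v^\circ$ with all coordinates positive.

Let $\nu'$ be a probability vector near $\nu$. Then $\nu'\in\mathcal D$, so $\nu'$ is obtained by moves from some probability vector $x$ on $\mathcal E$. For $0<\epsilon<1$, consider the segment from $(1-\epsilon)x+\epsilon v^\circ$ to $(1-\epsilon)\nu'+\epsilon v^\circ$. It starts in $\overline{\mathcal S}$, and its coordinates are bounded away from zero. Split it into sufficiently short pieces, and apply the moves one at a time within each piece. All coordinates stay positive, so the endpoint lies in $\overline{\mathcal S}$. Letting $\epsilon\to0$ gives $\nu'\in\overline{\mathcal S}$.

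Every $\nu_S$ is positive, so $\nu$ is an interior point of the cone $\overline{\mathcal S}$. A convex set and its closure have the same interior. Thus $\nu+\delta\mathbf e_V\in\mathcal S(\mathcal E)$ for small $\delta>0$, and Lemma 5 applies. ∎

**Proof of Theorem 2(c).** Uncross $\{1,\dots,c\}$ with $\{c,c+1\}$ for $c=2,\dots,C-1$. This shows that

$$\mathbf e_V+\sum_{c=2}^{C-1}\mathbf e_{\{c\}}$$

is supported. Multiply it by $\sum_{|S|\ge2}\nu_S+\delta$, with $\delta>0$ small enough that this number is below $\min_c\nu_{\{c\}}$. For each $S$ with $|S|\ge2$, shrink mass $\nu_S$ from $V$ to $S$. Supply the remaining singleton mass from private inputs. The result is $\nu+\delta\mathbf e_V$, and Lemma 5 applies. ∎

**Proof of Theorem 3(b).** Let $Y$ take values in $\mathcal Y$, and put $h_c=H(n^{(c)}\mid Y)$. We construct a frame code of length $L$.

Given $Y_{1:L}$, classify the binary strings of neuron $c$ by their spike counts among the bins with each value of $Y$. Strings in one class are equally likely. Split each class into at most $L+1$ blocks whose sizes are powers of two, using the binary expansion of its size.

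The skeleton consists of $Y_{1:L}$ and the block of each neuron. If that block has size $2^{N_{\{c\}}}$, then $N_{\{c\}}$ slots of mark $\{c\}$ select the string within it. Conditional independence gives (F1), and (F2) and (F3) are immediate.

Each neuron has at most $(L+1)^{|\mathcal Y|+1}$ blocks. By the chain rule for entropy,

$$Lh_c-O(\log L)\le\mathbb EN_{\{c\}}\le Lh_c,\qquad \mathbb E\tau\le LH(Y)+O(\log L).$$

The frames are independent and identically distributed, so these means are also rates. By (9),

$$v=\beta L\sum_ch_c\Big(\mathbf e_{\{c\}}+\frac{k-1}{C-k}\,\mathbf e_V\Big)\in\mathcal S(\mathcal E_k)$$

for every $\beta>0$. By hypothesis, we can choose $\beta<1$ with $|v|/L>H(Y)+\sum_ch_c$. Condition (7) then holds for large $L$, and Lemma 4 applies. ∎
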